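# Which model does robust recursive least squares select when gross errors are frequent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust weighted recursive least squares identifier weights a sample with prediction error $e$ by $1/(e^2+\varepsilon)$. We determine where its estimate spends its time when gross errors are not sparse. Each sample either fits one of finitely many linear models or is a diffuse outlier, as decided by a finite Markov chain with positive transition probabilities. The data obey conditional small-ball and polynomial tail bounds.

For every dimension, forgetting factor $\lambda$ and initial condition, the long-run fraction of time spent near model $i$ is $\varepsilon^{\kappa_{\max}-\kappa_i+o(1)}$ as $\varepsilon\to0$. Here $\lambda^{\kappa_i h}$ is the order of the probability that model $i$ is absent for $h$ consecutive steps. Under independent switching the identifier therefore selects the most frequent model, however rare it is. Under Markov switching it can reject a model that fits 99% of the data. When the largest exponent is unique, a regularization $t^{-\alpha}$ gives almost sure convergence for an explicit interval of $\alpha$, and neither endpoint can be improved.

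*Key words:* robust estimation, recursive least squares, switched systems, metastability.

## 1 Introduction

Let measurements $(x_t,y_t)\in\mathbb R^n\times\mathbb R$ be related by
$$y_t=x_t^\top\theta^o+f_t,\tag{1}$$
where $\theta^o$ is unknown and $f_t$ is either zero or a gross error. Some gross errors have no structure. Others make the sample fit a different linear model: a lost packet read as zero fits $\theta=0$, a sign error fits $-\theta^o$, and a switched system supplies one model per mode.

The robust weighted recursive least squares (RW-RLS) identifier was introduced as an online imitation of $\ell_1$ regression [1,5]. Bako [1] proved that its error enters a ball, under a condition that forbids two consecutive gross errors. Yet in the experiments of [1] it succeeds with one clean sample in seventy, long after the batch $\ell_1$ estimator has failed. The recursion is never told which samples are clean, so this raises a question: *by what rule does it choose its model?*

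Related analyses do not answer this.

- For adaptive identifiers that exactly minimize a discounted loss, [2] gives an error bound that grows with the disturbance.
- The same type of weight gives bounded influence in Kalman filtering [6].
- Batch reweighted least squares converges globally for the $\ell_1$ loss when the outliers are few enough [13,14]. For inverse-square weights, the guarantee of [14] is local.
- Streaming $\ell_1$ methods tolerate any corruption probability below one when the errors are independent of the regressors and either the regressors or the errors are symmetric [11,15]. They tolerate probabilities below $1/2$ when the error values are adversarial [11]; see also [3].
- Random sample consensus [7] does find the most frequent model, but by an explicit search over stored data.

This note gives the selection rule in a stochastic setting. The switching is driven by a finite Markov chain with positive transitions. The regressors and the unstructured errors satisfy conditional small-ball bounds, and the outputs satisfy a polynomial tail bound. The errors may be asymmetric and may depend on the regressors. Their frequency may be arbitrarily close to one.

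The rule is that, as the regularization tends to zero, **RW-RLS selects the model whose absences have the lightest tail**. We obtain the exact exponent of the time spent near each model (Theorem 9). When one model dominates, we also obtain the limit law of the error for noise-free hidden Markov data (Theorem 10), and thresholds for exact recovery with a decreasing regularization (Theorem 11).

The comparison of rare transitions between stable states follows Freidlin and Wentzell [8], and Theorem 11 is analogous to Hajek's theorem on cooling schedules [9]. The exponents are of the kind found by Kesten for random linear recursions [12]. Those results are not applied here. The main new step is an escape estimate for the nonlinear matrix recursion (Lemma 4).

Section 2 states the algorithm and the assumptions, Section 3 contains the analysis, and Section 4 works out examples.

## 2 The identifier and the data

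### 2.1 Recursive identifier

Fix $\lambda\in(0,1)$, $\theta_0\in\mathbb R^n$ and $R_0\succ0$. With $P_t=R_t^{-1}$, the identifier is
$$e_t=y_t-x_t^\top\theta_{t-1},\qquad w_t=\frac1{e_t^2+\varepsilon_t},\tag{2}$$
$$R_t=\lambda R_{t-1}+w_tx_tx_t^\top,\qquad \theta_t=\theta_{t-1}+w_tP_tx_te_t.\tag{3}$$
The numbers $\varepsilon_t>0$ are deterministic. For constant $\varepsilon_t=\varepsilon$, this is algorithm (8)–(10) of [1]. Vector norms are Euclidean and matrix norms are spectral.

### 2.2 Assumptions

Let $\theta^1,\dots,\theta^d$ be distinct vectors, with $d\ge1$. Each sample has an unobserved label $\ell_t\in\{0,\dots,d\}$, and
$$y_t=\bar y_t+v_t,\qquad \bar y_t=x_t^\top\theta^i\ \text{ if }\ell_t=i\ge1.\tag{4}$$
Label $0$ marks a diffuse outlier, and $v_t$ is an optional dense noise. All processes are adapted to a filtration $\{\mathcal F_t\}$.

**Assumption 1.** The label $\ell_t$ is a function of the state $\sigma_t$ of a finite $\{\mathcal F_t\}$-Markov chain whose transition matrix $Q$ has positive entries. Each label $i\ge1$ is carried by some states, but not by all.

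Write $\Pr_t$ for the conditional law given $\mathcal F_{t-1}$ and $\sigma_t$.

**Assumption 2.** We have $\|x_t\|\le1$ and $v_t^2\le\varepsilon_t$. There are $C_0,\beta>0$ such that, for all $u>0$, unit vectors $p$ and $\theta\in\mathbb R^n$,
$$\Pr\nolimits_t(|p^\top x_t|\le u)\le C_0u^\beta,\qquad \Pr\nolimits_t(|\bar y_t|\ge1/u)\le C_0u^\beta,$$
$$\Pr\nolimits_t(|\bar y_t-x_t^\top\theta|\le u)\le C_0u^\beta\quad\text{on }\{\ell_t=0\}.$$

**Remark 1.** Consider i.i.d. nondegenerate Gaussian regressors, and outliers drawn from a fixed conditional law with bounded density and a finite moment of some positive order. They satisfy Assumption 2 once each sample is divided by $(1+\|x_t\|^2)^{1/2}$, a normalization suggested in [1]. The noise $v_t$ may be chosen by a causal adversary. Regressors made of shifted inputs and outputs do not, in general, satisfy the assumption.

Delete from $Q$ the rows and columns of the states with label $i$. Let $\rho_i\in(0,1)$ be the spectral radius of what remains. By the Perron–Frobenius theorem, there are $c,C>0$ such that
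$$c\rho_i^h\le\Pr(\ell_{t+1}\ne i,\dots,\ell_{t+h}\ne i\mid\mathcal F_t)\le C\rho_i^h.\tag{5}$$
Define
$$\kappa_i=\frac{\log\rho_i}{\log\lambda}>0.\tag{6}$$
Number the models so that $\kappa_1\ge\dots\ge\kappa_d$, and put $\kappa_2=0$ if $d=1$. This ordering does not depend on $\lambda$.

## 3 Convergence analysis

For a reference vector $\vartheta$, set
$$z_t=\theta_t-\vartheta,\quad f_t=y_t-x_t^\top\vartheta,\quad V_t=z_t^\top R_tz_t,\quad D_t=\max(\|z_t\|^2,\|P_t\|).$$
When model $i$ is under discussion, $\vartheta=\theta^i$. A superscript is added where needed. From (3),
$$R_tz_t=\lambda R_{t-1}z_{t-1}+w_tx_tf_t.\tag{7}$$
Multiplying by $z_t^\top$ and using Cauchy–Schwarz recovers inequality (24) of [1]:
$$V_t\le\lambda V_{t-1}+w_tf_t^2.\tag{8}$$
Since $R_t\succeq\lambda R_{t-1}$, $w_te_t^2\le1$ and $w_tx_t^\top P_tx_t\le1$, we also have
$$\|P_t\|\le\|P_{t-1}\|/\lambda,\qquad\|\theta_t-\theta_{t-1}\|^2\le\|P_t\|.\tag{9}$$

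**Definition 2.** The identifier is *locked on model $i$* at time $t$ if $D^i_t\le\varepsilon_t\log(1/\varepsilon_t)$.

The exponent (6) has a simple interpretation. In a lock, $\|P_t\|$ is about $\varepsilon$, and while model $i$ is absent it grows by about $1/\lambda$ per step. An absence of length $h=\log\varepsilon/\log\lambda$ therefore releases the lock, and its probability is about $\rho_i^h=\varepsilon^{\kappa_i}$.

The proof has three parts: (a) there is no substantially more likely way to escape; (b) a new lock is acquired quickly from any state; (c) the transitions between locks must balance.

**Conventions.** In Lemmas 4–8 we assume
$$\varepsilon/2\le\varepsilon_t\le\varepsilon,\qquad\|R_0\|\le\frac{3}{(1-\lambda)\varepsilon}.\tag{10}$$
The first condition is needed only on the time interval considered. The second then holds for every $R_t$ in that interval.

Constants $c,C,C_1,\dots$ depend only on $n$, $\lambda$, the $\theta^i$ and the quantities in Assumptions 1–2. The threshold implicit in "for small $\varepsilon$" may also depend on the exponents fixed in a statement, but not on the initial state. Each lemma can be applied conditionally on the past, with any finite stopping time as the origin.

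Put $\bar e_t=e_t-v_t$ and $\delta_t=\min_j\|\theta_t-\theta^j\|$. The following bounds are immediate from (2) and (4):
$$\begin{aligned}
&w_t\le2/\bar e_t^{\,2}&&\text{always},\\
&w_t\le4/f_t^2&&\text{if }|f_t|\ge2\|z_{t-1}\|,\\
&w_tf_t^2\le1,\quad 1/w_t\le2\|z_{t-1}\|^2+3\varepsilon&&\text{if }\ell_t=i.
\end{aligned}\tag{11}$$
Applying Assumption 2 to each label in turn gives
$$\Pr\nolimits_t(\ell_t\ne i,\ |f_t|\le u)\le Cu^\beta\qquad(u\ge\sqrt\varepsilon),\tag{12}$$
$$\Pr\nolimits_t\big(|\bar e_t|<u\min(1,\delta_{t-1})\big)\le Cu^\beta\qquad(u>0).\tag{13}$$

We next measure the degeneracy of the regressors. Choose measurably an orthonormal eigenbasis of each $R_t$. Let $\mathcal U_k$ consist of $x_1,\dots,x_{k-1}$ and the chosen eigenvectors of $R_0,\dots,R_{k-1}$. Let $1/\xi_k$ be the least distance from $x_k$ to a subspace spanned by at most $n-1$ members of $\mathcal U_k$. Then $\xi_k\ge1$, and a union bound gives
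$$\Pr\nolimits_k(\xi_k\ge u)\le Ck^nu^{-\beta}.\tag{14}$$
Write $\xi(s,t)=\max_{s<k\le t}\xi_k$, with $\xi(s,s)=1$.

**Lemma 3.** *Let $s\le t$. Any $n\times n$ matrix $X$ whose rows are distinct members of the eigenbasis of $R_s$ and of $x_{s+1},\dots,x_t$ satisfies $\|X^{-1}\|\le C\xi(s,t)^n$. Moreover, for every $\vartheta$ and every set of times $J\subset(s,t]$,*
$$\|z_t\|\le C\xi(s,t)^n\Big(\|z_s\|+\max_{k\in J}|f_k|\Big)+\|P_t\|\sum_{k\in(s,t]\setminus J}\lambda^{t-k}w_k|f_k|.\tag{15}$$

**PROOF.** Put the eigenvectors first and the regressors in chronological order. Gram–Schmidt gives $|\det X|\ge\xi(s,t)^{-n}$, and $\|X^{-1}\|\le\|X\|^{n-1}/|\det X|$.

Iterate (7). The terms with $k\notin J$ give the last term of (15). What remains is
$$P_t\Big(\lambda^{t-s}R_sz_s+\sum_{k\in J}\lambda^{t-k}w_kx_kf_k\Big).$$
This is a weighted least squares solution, with positive weights, of the equations $p^\top z=p^\top z_s$ for $p$ in the eigenbasis and $x_k^\top z=f_k\mathbf 1_{k\in J}$ for $s<k\le t$.

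A weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular $n\times n$ subsystems [4]. Each of these is bounded by the first assertion. $\square$

**Lemma 4 (Escape).** *Fix $0<b<a\le1$ and $\gamma>0$. There is $\nu>0$ such that, for small $\varepsilon$, $D^i_0\le\varepsilon^a$ implies*
$$\Pr\Big(\max_{t\le\varepsilon^{-\nu}}D^i_t>\varepsilon^b\Big)\le\varepsilon^{\kappa_i(a-b)-\gamma}.$$

When $\kappa_i$ is large, degenerate regressors and very small outliers are far more likely than the event to be bounded. They cannot simply be excluded. The proof allows a bounded number of them and uses the divergence of the harmonic series to limit their total effect.

**PROOF.** Write $\kappa=\kappa_i$, $m=\lfloor\varepsilon^{-\nu}\rfloor$ and $\eta=\gamma/(8n\kappa)$. Call $k$ a *near miss* if $\ell_k\ne i$ and $|f_k|\le\varepsilon^{b/4}$. Set
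$$N_0=\Big\lceil\frac{4(\kappa+1)}{b\beta}\Big\rceil,\qquad N_1=N_0+\lceil2/b\rceil,\qquad A=\frac{2(\kappa+1)}\beta,$$
and choose $N$ with $\eta\sum_{j=1}^N(N_1+j)^{-1}\ge A$. None of these numbers depends on $\nu$ or $\varepsilon$.

*1) Exceptional events.* Let $\xi^{(1)}\ge\xi^{(2)}\ge\cdots$ be the ordered values of $\xi_1,\dots,\xi_m$.

By (12), the probability of $N_0$ or more near misses in $[1,m]$ is at most $(Cm\varepsilon^{b\beta/4})^{N_0}$.

By (14), $\mathbb E[\xi_k^{\beta/2}\mid\mathcal F_{k-1}]\le Cm^n$. Markov's inequality and a union bound over sets of $N$ times give
$$\Pr\big(\xi^{(1)}\cdots\xi^{(N)}>\varepsilon^{-A}\big)\le(Cm^{n+1})^N\varepsilon^{\kappa+1}.$$

For small $\nu$, both probabilities are at most $\varepsilon^\kappa$. We work outside these two events. By the choice of $N$, there is $j\le N$ such that $\bar\xi=\xi^{(j)}$ satisfies
$$\bar\xi^{\,N_1+j}\le\varepsilon^{-\eta}.\tag{16}$$
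Indeed, otherwise the product of the $N$ largest values would exceed $\varepsilon^{-A}$.

*2) Cutting the trajectory.* Let $\tau$ be the first time with $D_\tau>\varepsilon^b$, and suppose $\tau\le m$. Put $M_t=\max(\varepsilon^a,D_0,\dots,D_t)$. Cut $[0,\tau]$ at those of the following times that lie in its interior:

- the near misses;
- the times of the $j-1$ largest $\xi_k$;
- the first times at which $M_t$ exceeds $\varepsilon^{a-b/2},\varepsilon^{a-b},\varepsilon^{a-3b/2},\dots$.

There are at most $N_1+j$ pieces. Let $[s,s']$ be one of them, and let $s\le t<s'$. Then $\xi(s,t)\le\bar\xi$. Also $\|P_t\|\le\varepsilon^b$ and $\|P_t\|\le\varepsilon^{-b/2}M_s$, so $\|P_t\|^2\le\varepsilon^{b/2}M_s$.

If $k\in(s,t]$ has $\ell_k\ne i$, then $|f_k|>\varepsilon^{b/4}\ge2\|z_{k-1}\|$. Hence $w_k|f_k|\le4\varepsilon^{-b/4}$. Apply (15), taking for $J$ the times with label $i$:
$$\|z_t\|\le C\bar\xi^{\,n}(\|z_s\|+\sqrt\varepsilon)+C\varepsilon^{-b/4}\|P_t\|\le C\bar\xi^{\,n}M_s^{1/2}.$$
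By (11), every sample with label $i$ in $(s,s')$ therefore has $1/w_k\le C\bar\xi^{\,2n}M_s$.

*3) Growth requires absences.* Let $h\ge0$ be the largest number of consecutive times in $(s,s')$ among which at most $n-1$ have label $i$. We claim that
$$\|P_t\|\le C\lambda^{-h}\bar\xi^{\,4n}M_s\qquad(s\le t\le s').$$
For $t\le s+h+1$, this follows from (9). For larger $t$, the times $t-h-1,\dots,t-1$ include $n$ samples with label $i$. Their regressor matrix $X$ satisfies
$$R_t\succeq c\lambda^h\bar\xi^{-2n}M_s^{-1}X^\top X,$$
and Lemma 3 gives the claim.

The second inequality in (9) now yields $M_{s'}\le Cm^2\bar\xi^{\,4n}\lambda^{-h}M_s$. Multiply over the pieces and use (16). If $h_{\rm tot}$ is the sum of the numbers $h$, then
$$\lambda^{h_{\rm tot}}\le(Cm^2)^{N_1+N}\varepsilon^{a-b-4n\eta}.$$

*4) Counting.* Remove the times with label $i$ from the stretches found in step 3. With $N_2=n(N_1+N)$, this leaves at most $N_2$ disjoint intervals in $[1,m]$. They are free of label $i$ and have total length at least $h_{\rm tot}-N_2$.

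There are at most $(m+1)^{2N_2}$ families of at most $N_2$ intervals. By (5), a given family of total length $h'$ is free of label $i$ with probability at most $C^{N_2}\lambda^{\kappa h'}$. The escape probability is thus at most
$$2\varepsilon^\kappa+C'm^{C'}\varepsilon^{\kappa(a-b)-\gamma/2},$$
where $C'$ does not depend on $\nu$ or $\varepsilon$. Take $\nu$ small. $\square$

We turn to the acquisition of a lock. Call the $n$ steps after time $s$ a *good block for $i$* if, at each of them,

- $\ell_t=i$;
- $|x_t^\top z_{t-1}|\ge c\|z_{t-1}\|$;
- $\xi_t\le C$, where $\xi_t$ is computed with $s$ as the origin.

For suitable $c$ and $C$, a block is good with conditional probability at least some $q>0$. On a good block, Lemma 3 and (11) give
$$\max_{s\le t\le s+n}\|z_t\|^2\le C_1(\|z_s\|^2+\varepsilon),\qquad\|P_{s+n}\|\le C_1(\|z_s\|^2+\varepsilon).\tag{17}$$

**Lemma 5 (Locking).** *Fix $\eta\in(0,1)$. For small $\varepsilon$ and all $H\ge1/\varepsilon$, the following holds. If $V_0^i\le H^\eta$ and $\|z_0^i\|\le H$, then the identifier locks on $i$ within $C\log H$ steps with probability at least $H^{-C\eta}$.*

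**PROOF.** Let $\tau$ be the first time with $\|z_t\|^2\le K\varepsilon$, where $K\ge1$ will depend on $\eta$. Suppose that the first $N$ blocks are good and that $\tau>Nn$.

For $t\le Nn$, (11) gives $w_tf_t^2\le2\varepsilon/\bar e_t^{\,2}\le C/K$. Hence $V_t\le\lambda^tH^\eta+C/K$ by (8). Choose $K$ so that, for small $\varepsilon$,
$$2C_1V_t\le e^{-1/\eta}\qquad\text{when }\ \frac{2\eta\log H}{\log(1/\lambda)}\le t\le Nn.$$

By (17) and $\|z_t\|^2\le\|P_t\|V_t$, a block ending at $t$ multiplies $\|z\|^2$ by at most $2C_1\min(1,V_t)$. The first $\lceil2\eta\log H/\log(1/\lambda)\rceil$ blocks thus leave $\|z\|^2\le H^C$. Each later block divides it by at least $e^{1/\eta}$.

For $N=\lceil C_2\eta\log H\rceil$ with $C_2$ large, we obtain $\|z_{Nn}\|^2\le1/H\le\varepsilon$, a contradiction. So $\Pr(\tau\le Nn)\ge q^N$. One further good block, started at $\tau$, gives $D\le C_1(K+1)\varepsilon$, which is a lock for small $\varepsilon$. $\square$

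**Lemma 6 (Capture).** *Fix $\nu,A>0$. For small $\varepsilon$ and all $T\ge\varepsilon^{-\nu}$, the following holds. If $\|\theta_0\|\le T^A$, then with probability at least $1-T^{-A}$ the identifier is locked on some model at some time in $[T/2,T]$.*

**PROOF.** Fix $\eta\in(0,1/2)$ and let $H\ge1/\varepsilon$. We first show that, from $\|\theta_0\|\le H$, a lock occurs within $C\log H$ steps with probability at least $H^{-C\eta}$.

*1) A start near a model.* Suppose $\|\theta_0-\theta^i\|\le\varepsilon^\eta$. One good block gives $D\le\varepsilon^\eta$, and then $V\le C/\varepsilon$ by (10).

Consider the next $\lceil\log\varepsilon/\log\lambda\rceil$ steps. By Lemma 4 and (12), with probability tending to one, we have $\|z_t\|\le\varepsilon^{\eta/4}$ throughout and $|f_t|>\varepsilon^{\eta/8}$ whenever $\ell_t\ne i$. Then $w_tf_t^2\le4$ at each step, so $V\le C$ at the end. Lemma 5 applies.

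*2) A general start.* Let $m=\lceil3\log H/\log(1/\lambda)\rceil$. By Assumption 2, (13) and (14), with probability at least $1/2$ all $t\le m$ satisfy
$$|\bar y_t|\le H^\eta,\qquad\xi_t\le H,\qquad|\bar e_t|\ge H^{-\eta}\min(1,\delta_{t-1}).$$
If $\delta_t\le\varepsilon^\eta$ for some $t\le m$, apply step 1 from the first such time.

Otherwise, on this event, $w_t\le2H^{4\eta}$ and $(f_t^1)^2\le CH^{2\eta}$. Since $V_0^1\le CH^3$, (8) gives $V^1_m\le CH^{6\eta}$. Also $\|z^1_m\|\le CH^{n+1}$ by (15). Apply Lemma 5 at time $m$, with $H^{n+7}$ in place of $H$.

*3) Repetition.* Take $H=T^B$ with $B\ge1/\nu$. Use (15) with $\vartheta=0$ and $J=(0,t]$, together with (14) and the tail bound on $\bar y_t$. For $B$ large, this gives
$$\Pr\Big(\max_{t\le T}\|\theta_t\|>H\Big)\le T^{-A}/2.$$
Choose $\eta$ so that $H^{-C\eta}\ge T^{-1/2}$. The interval $[T/2,T]$ has room for $cT/\log H$ successive attempts. The probability that all start from $\|\theta\|\le H$ and all fail is at most $\exp(-cT^{1/2}/\log H)\le T^{-A}/2$. $\square$

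The next lemma shows that the exponent $\kappa_i$ is attained.

**Lemma 7 (Release).** *There is $r_0>0$ with the following property. Fix $\gamma>0$, let $\varepsilon$ be small, and let the identifier be locked on $i$ at time $0$. Each of the following occurs within $C\log(1/\varepsilon)$ steps with probability at least $\varepsilon^{\kappa_i+\gamma}$:*

*(a) a lock on any prescribed model $j\ne i$;*

*(b) an error $\|\theta_t-\theta^i\|>r_0$.*

**PROOF.** Fix a small $\eta>0$ and put $m=\lceil(1-\eta)\log\varepsilon/\log\lambda\rceil$. Require $\ell_t\ne i$ and $|f_t|>\varepsilon^{\eta/4}$ for $1\le t\le m$. Summing over the paths of the chain and using (5) and (12), this has probability at least
$$c\rho_i^m(1-C\varepsilon^{\beta\eta/4})^m\ge\varepsilon^{\kappa_i}.$$
By (9), $\|P_t\|\le C\varepsilon^\eta\log(1/\varepsilon)$ and $\|z_t\|\le\varepsilon^{\eta/3}$ for $t\le m$. Therefore $w_t\le4\varepsilon^{-\eta/2}$, and (10) gives $\|R_m\|\le C\varepsilon^{-\eta}$.

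(a) We now have $V^j_m\le\varepsilon^{-2\eta}$. Lemma 5 gives a lock on $j$ with conditional probability at least $\varepsilon^{C\eta}$.

(b) Choose $c_1\in(0,1)$ so that the event
$$\ell_t\ne i,\qquad\|x_t\|\ge c_1,\qquad c_1\le|f_t|\le1/c_1$$
always has conditional probability at least $c$. Require it at the next $\lceil2\eta\log\varepsilon/\log\lambda\rceil$ steps. This has conditional probability at least $\varepsilon^{C\eta}$.

Suppose $\|z_t\|\le r_0\le c_1/2$ throughout these steps. Then $c_1/2\le|e_t|\le2/c_1$, so $\|R_t\|\le C$ at the last step. That step has length at least $w_t|e_t|\,\|x_t\|/\|R_t\|\ge c_2$. This is impossible if $r_0<c_2/2$.

In both cases, take $C\eta\le\gamma$. $\square$

Decrease $r_0$ so that the closed balls $\mathbf B(\theta^i,r_0)$ are disjoint.

We now group time into cycles. Let $T=\lceil\varepsilon^{-\nu}\rceil$. A *cycle of type $i$* starts at a time, taken as $0$, at which the identifier is locked on $i$. It ends at the first time $\Delta\ge T$ at which the identifier is locked on some model $I'$. The cycle is *calm* if $\Delta\le2T$ and $D^i_t\le\varepsilon^b$ for all $t\le\Delta$. For small $\varepsilon$, a calm cycle has $I'=i$.

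**Lemma 8 (Cycles).** *Fix $0<\gamma<\kappa_d/4$. There are $b,\nu_0>0$ such that, for fixed $\nu\in(0,\nu_0]$ and $A>0$ and for small $\varepsilon$, a cycle of type $i$ satisfies*
$$\Pr(\Delta>u)\le u^{-A}\quad(u\ge2T),\qquad\Pr(\text{not calm})\le\varepsilon^{\kappa_i-\gamma},\tag{18}$$
$$\Pr(I'=j)\ge\varepsilon^{\kappa_i+\gamma}\quad(j\ne i),\qquad\Pr\Big(\max_{t<T}\|z_t^i\|>r_0\Big)\ge\varepsilon^{\kappa_i+\gamma}.\tag{19}$$
*Apart from the first bound for $u>2T$, condition (10) is needed only on $[0,3T]$.*

**PROOF.** The first bound is Lemma 6 with horizon $u$.

Choose $0<b<a<1$ with $\kappa_i(a-b)\ge\kappa_i-\gamma/4$ for all $i$. A lock implies $D_0\le\varepsilon^a$. For small $\nu_0$, Lemma 4 bounds the probability that $D_t$ exceeds $\varepsilon^b$ by time $2T$ by $\varepsilon^{\kappa_i-\gamma/2}$. Adding the first bound, with a large exponent, proves the second.

The last bound is Lemma 7(b), because $C\log(1/\varepsilon)<T$.

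Finally, Lemma 7(a) gives a lock on $j$ before time $T$ with probability at least $\varepsilon^{\kappa_i+\gamma/2}$. A cycle started at the first such time is calm with probability at least $1/2$. If it is calm, its time interval contains $\Delta$, so $I'=j$. $\square$

For a set $\mathcal S\subset\mathbb R^n$, let $F_N(\mathcal S)=N^{-1}\#\{1\le t\le N:\theta_t\in\mathcal S\}$. We write $F(\mathcal S)=\varepsilon^{a+o(1)}$ if, for each $\gamma>0$, all small $\varepsilon$ and every initial condition $(\theta_0,R_0)$, almost surely
$$\varepsilon^{a+\gamma}\le\liminf_{N\to\infty}F_N(\mathcal S)\le\limsup_{N\to\infty}F_N(\mathcal S)\le\varepsilon^{a-\gamma}.$$

**Theorem 9 (Selection rule).** *Let Assumptions 1–2 hold with $\varepsilon_t=\varepsilon$. For every fixed $r\in(0,r_0]$ and $i=1,\dots,d$,*
$$F\big(\mathbf B(\theta^i,r)\big)=\varepsilon^{\kappa_1-\kappa_i+o(1)},\qquad F\big(\mathbb R^n\setminus\mathbf B(\theta^1,r)\big)=\varepsilon^{\kappa_1-\kappa_2+o(1)}.$$
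*In particular, if $\kappa_1>\kappa_2$, the fraction of time spent near $\theta^1$ tends to one as $\varepsilon\to0$.*

**PROOF.** We have $\|R_t\|\le\lambda^t\|R_0\|+1/((1-\lambda)\varepsilon)$, so (10) holds after a finite time. Lemma 6 with $T\to\infty$ shows that a lock then occurs almost surely. From that lock, run successive cycles with $\nu\le\min(\nu_0,\gamma)$.

Let $N_i$ be the number of cycles of type $i$ among the first $K$. We use the strong law for martingale differences with bounded second moments: their partial sums are $o(K)$ almost surely [10]. By (18), it applies to cycle lengths as well as to indicators.

The numbers of entries into type $i$ and of exits from it differ by at most one. Every exit requires a cycle that is not calm. Thus (18) and (19) give
$$\varepsilon^{\kappa_j+\gamma}N_j\le\varepsilon^{\kappa_i-\gamma}N_i+o(K)$$
for $j\ne i$, and the inequality is trivial for $j=i$. Taking $i=1$ gives the upper bound below. Summing over $j$ and using $\kappa_j\le\kappa_1$ gives the lower bound:
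$$d^{-1}\varepsilon^{\kappa_1-\kappa_i+2\gamma}K-o(K)\le N_i\le\varepsilon^{\kappa_1-\kappa_i-2\gamma}K+o(K).\tag{20}$$

By (18) with $A$ large, a cycle of type $i$ satisfies $\mathbb E[\Delta\mathbf 1_{\rm not\ calm}]\le3T\varepsilon^{\kappa_i-\gamma}$. By (20), the total length of the cycles that are not calm is at most
$$3dT\varepsilon^{\kappa_1-3\gamma}K+o(K).\tag{21}$$
For large $K$, the first $K$ cycles therefore last between $TK$ and $3TK$ steps.

A calm cycle of type $i$ stays in $\mathbf B(\theta^i,r)$. The time spent in this ball is thus at least $TN_i/2-o(K)$, and at most $2TN_i$ plus (21). Occupation counts are monotone in time, so these estimates extend to horizons between the ends of cycles. All limit points of $F_N(\mathbf B(\theta^i,r))$ lie between $\varepsilon^{\kappa_1-\kappa_i+4\gamma}$ and $\varepsilon^{\kappa_1-\kappa_i-4\gamma}$. Since $\gamma$ is arbitrary, the first formula follows.

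The time spent outside all the balls is at most (21). This proves the second formula for $d\ge2$, and its upper bound for $d=1$.

For $d=1$, the last bound in (19) supplies at least $\varepsilon^{\kappa_1+\gamma}K-o(K)$ times outside the ball. Divide by $3TK$ and recall that $\nu\le\gamma$. $\square$

We can also describe the error near the selected model. Suppose that $v_t=0$ and that the law of $(x_t,y_t)$ under $\Pr_t$ is a fixed function of $\sigma_t$. For the stationary two-sided version of the data, with $f_k=y_k-x_k^\top\theta^1$, define
$$G=\sum_{k\le0,\ \ell_k=1}\lambda^{-k}x_kx_k^\top,\qquad g=\sum_{k\le0,\ \ell_k\ne1}\lambda^{-k}\frac{x_k}{f_k}.$$
By Assumptions 1–2 and the Borel–Cantelli lemma, both series converge and $G\succ0$ almost surely.

**Theorem 10 (Law of the error).** *Let Assumptions 1–2 hold in this noise-free setting, with $\varepsilon_t=\varepsilon$ and $\kappa_1>\kappa_2$. For every bounded continuous $\varphi$, there is a deterministic $\omega(\varepsilon)\to0$ such that, almost surely,*
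$$\limsup_{N\to\infty}\Big|\frac1N\sum_{t=1}^N\varphi\Big(\frac{\theta_t-\theta^1}{\varepsilon}\Big)-\mathbb E\,\varphi(G^{-1}g)\Big|\le\omega(\varepsilon).$$

**PROOF.** Take $\vartheta=\theta^1$ and $m=\lceil2\log\varepsilon/\log\lambda\rceil$. Call $t$ *regular* if, on $[t-2m,t]$, we have $D_k\le\varepsilon^{3/4}$ throughout and $|f_k|>\varepsilon^{1/8}$ whenever $\ell_k\ne1$.

Use the cycles of the preceding proof, with $\gamma$ and $\nu$ small. By (20)–(21), calm cycles of type 1 cover a long-run fraction $1-o(1)$ of the time. By Lemma 4 and (12), the two conditions above hold throughout a cycle of type 1 with probability $1-o(1)$. Since $m/T\to0$, the martingale strong law shows that the irregular times have upper density $o(1)$.

Let $G_t^m$ and $g_t^m$ be the sums defining $G$ and $g$, shifted to time $t$ and truncated to the last $m$ samples. Let $t$ be regular and late enough for (10) to hold from time $t-2m$.

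For $k\in(t-2m,t]$ with $\ell_k\ne1$, we have $|e_k-f_k|\le\varepsilon^{3/8}$. Hence $w_kf_k=1/f_k+O(\varepsilon^{1/8})$. By (7) and (10),
$$R_sz_s=g^m_s+O(\varepsilon^{1/8})=O(\varepsilon^{-1/8})\qquad(t-m\le s\le t).$$
It follows that $\|z_s\|=O(\varepsilon^{5/8})$ for these $s$.

For $k\in(t-m,t]$, we then have $\varepsilon w_k=1+O(\varepsilon^{1/4})$ if $\ell_k=1$, and $\varepsilon w_k=O(\varepsilon^{3/4})$ otherwise. Consequently
$$z_t/\varepsilon=\big(G_t^m+O(\varepsilon^{1/4})\big)^{-1}\big(g_t^m+O(\varepsilon^{1/8})\big).$$

By the ergodic theorem, the empirical law of $(G_t^m,g_t^m)$ converges to its stationary law. As $\varepsilon\to0$, that law converges to the law of $(G,g)$. To conclude, restrict to a compact set of pairs with positive definite first component that carries nearly all the mass. There the map $(G,g)\mapsto\varphi(G^{-1}g)$ is uniformly continuous. $\square$

With a small constant $\varepsilon$, every lock is eventually released. A decreasing regularization can make the right lock permanent.

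**Theorem 11 (Exact recovery).** *Let Assumptions 1–2 hold with $\varepsilon_t=t^{-\alpha}$, $\alpha>0$, so that $v_t^2\le t^{-\alpha}$. For every initial condition:*

*(i) if $\alpha\kappa_2<1<\alpha\kappa_1$, then $\theta_t\to\theta^1$ almost surely;*

*(ii) if $\alpha\kappa_1<1$, then almost surely $\theta_t$ has no limit;*

*(iii) if $\alpha\kappa_2>1$, then $\theta_t\to\theta^2$ with positive probability.*

**PROOF.** Choose $\gamma$ and $\nu$ so small that $\alpha\nu<1$ and
$$\alpha(\kappa_j-\gamma)>1\ \text{ if }\alpha\kappa_j>1,\qquad\alpha(\kappa_j+\gamma)<1-\alpha\nu\ \text{ if }\alpha\kappa_j<1.$$
With a large time $t$ as the origin and $\varepsilon=t^{-\alpha}$, condition (10) holds on windows of length $o(t)$.

By (14), (15) and Assumption 2, $\Pr(\|\theta_t\|\le t^{A/2})\to1$ for some $A$. Lemma 6 with $T=\sqrt t$ then shows that, almost surely, locks occur at arbitrarily late times.

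From a sufficiently late lock, run successive cycles. Cycle $k$ starts at time $\tau_k\ge k$, has type $I_k$, and uses $\varepsilon=\tau_k^{-\alpha}$. By (18) and Borel–Cantelli, eventually $\tau_{k+1}-\tau_k\le4\tau_k^{\alpha\nu}$. Hence $\tau_k=O(k^{1/(1-\alpha\nu)})$, and
$$\sum_k\tau_k^{-\alpha(\kappa_j+\gamma)}=\infty\quad\text{if }\alpha\kappa_j<1.\tag{22}$$
We use Lévy's form of the Borel–Cantelli lemma: almost surely, adapted events occur infinitely often exactly when their conditional probabilities have an infinite sum [10].

(i) By Lemma 8, $\Pr(I_{k+1}=1\mid\mathcal F_{\tau_k})\ge\min(1/2,\tau_k^{-\alpha(\kappa_2+\gamma)})$. By (22), type 1 occurs infinitely often. The probability that cycle $k$ has type 1 and is not calm is at most $k^{-\alpha(\kappa_1-\gamma)}$, which is summable. All late cycles are therefore calm and of type 1. During them, $\|\theta_t-\theta^1\|^2\le\tau_k^{-\alpha b}\to0$.

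(ii) By (19) and (22), the estimate leaves $\mathbf B(\theta^{I_k},r_0)$ during infinitely many cycles. But $\|\theta_{\tau_k}-\theta^{I_k}\|\to0$, so $\{\theta_t\}$ is not a Cauchy sequence.

(iii) Choose $k_0\ge2$ with $\sum_{k\ge k_0}k^{-\alpha(\kappa_2-\gamma)}<1$. By (19), $\Pr(I_{k_0}=2)>0$. Given this event, (18) shows that with positive probability all cycles from $k_0$ on are calm. $\square$

**Discussion of the results.** The selected model is determined by the switching chain alone. The size and sign of the diffuse errors, the dimension and the distances between the models do not enter the exponents. The forgetting factor affects how strongly the first model is preferred, but not which model comes first.

The radius obtained in [1] is empirically of order $\sqrt\varepsilon$. In the setting of Theorem 10, the typical error is of order $\varepsilon$. An outlier enters it through $1/f_t$, so larger outliers do less harm.

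All statements are asymptotic, with $n$, $\lambda$ and the data law fixed. The proofs give no practical bound on the initial transient or on how small $\varepsilon$ must be.

## 4 Examples

The first two examples are consequences of the theorems. No new simulation is reported.

### 4.1 Independent gross errors

If the labels are i.i.d. with probabilities $p_i$, then $\rho_i=1-p_i$. For $p_1>p_2$, the fraction of time spent away from $\theta^1$ is $\varepsilon^{a+o(1)}$, where
$$a=\frac{\log\big((1-p_2)/(1-p_1)\big)}{\log(1/\lambda)}.$$
Here $p_2=0$ when all gross errors are diffuse.

Without dense noise, $\theta^1$ is the unique minimizer of $\Pr(y_t\ne x_t^\top\theta)$. In this limit, RW-RLS therefore solves the $\ell_0$ problem from any initial condition. Its answer can differ from the $\ell_1$ solution.

For instance, take $n=1$ and $x_t=1$ in (1). Let $f_t=0$ with probability $p\in(0,1/2)$, and let $f_t$ be uniform on $[1,2]$ otherwise. The $\ell_1$ estimate is the sample median, whose limiting error exceeds one. RW-RLS with $\varepsilon_t=t^{-\alpha}$ converges to $\theta^o$ almost surely whenever $\alpha>\log\lambda/\log(1-p)$.

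### 4.2 A sensor that works 99% of the time

Let a sensor have three states: working, brief dropout and long outage. It returns $x_t^\top\theta^o$ in the first state and $0$ in the other two. Let $\theta^o\ne0$, let the regressors satisfy Assumption 2, and take
$$Q=\begin{bmatrix}0.99&0.01-\delta&\delta\\1-2\delta&\delta&\delta\\0.001-\delta&\delta&0.999\end{bmatrix},\qquad\delta=10^{-7}.$$
The stationary probability of the working state is approximately $0.99$.

The model $\theta=0$ has $\rho=0.99$, whereas $\theta^o$ has $\rho\ge0.999$. With $\lambda=0.99$, their exponents are $1$ and less than $0.1$. For small $\varepsilon$, the estimate is therefore near $\theta^o$ for a fraction at most $\varepsilon^{0.9}$ of the time. With $\varepsilon_t=t^{-2}$, it converges to zero almost surely. A rare outage creates the false lock, and the brief dropouts are enough to maintain it.

### 4.3 On the earlier experiments

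The experiments in [1] use periodic error patterns, which Assumption 1 excludes. They are nevertheless consistent with the analysis.

Independent clean samples of frequency $1/70$, with diffuse errors and $\lambda=0.99$, give $\kappa_1\approx1.43$. This agrees with the success reported at that frequency.

In Table 1 of [1], the relative error divided by $\varepsilon$ is $3.6\times10^{-5}$, $2.1\times10^{-5}$ and $7.5\times10^{-5}$ for $\varepsilon=10^{-2}$, $10^{-5}$ and $10^{-10}$. This is the linear scaling of Theorem 10.

## 5 Conclusion

Under Markov switching with positive transitions and the stated small-ball and tail conditions, RW-RLS with small regularization concentrates on the model whose long absences are least likely, when that model is unique. This gives global recovery from any positive fraction of clean samples when the gross errors are diffuse. It also allows rare structured failures to defeat the identifier.

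The analysis does not cover shift-structured regressors, adversarial gross errors, dense noise larger than $\sqrt{\varepsilon_t}$, or the critical values of $\alpha$ in Theorem 11.
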